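\documentclass[12pt,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}

\newcommand{\argmax}{\mathop{\mbox{\rm arg\,max}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\begin{document}
\sloppy

\title{The Exact Price of Fast Correct Selection in Constrained Multi-armed Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the constrained multi-armed bandit with $K$ arms, rewards and costs in $[0,1]$, and one threshold $C\in(0,1)$ on the mean cost, we determine the exact trade-off between the convergence rate of the probability of correct selection and the worst-case regret of the arm played at time $t$. The regret of an arm is the larger of its reward shortfall and its constraint violation. Let $\kappa\in[1/2,1]$. Among the strategies whose probability of wrong selection is at most $t^{-\kappa+o(1)}$ on every instance, the least worst-case expected regret at time $t$ is asymptotic to $\sqrt{C(1-C)(K-2+2\kappa)(\ln t)/t}$. The fastest rate therefore costs exactly one additional arm. For $\kappa=1$, a single horizon-free strategy attains this value and also plays each non-optimal arm with probability $(1+o(1))/(D_at)$. The latter holds on every instance whose optimal mean reward is below one, including those with ties and with arms on the constraint boundary. The constant $1/D_a$ is best possible when the reward and the cost of a play may be dependent. The proof uses a lossless conversion of cumulative regret into instantaneous regret that applies to any stochastic bandit strategy.
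\end{abstract}

\section{Introduction}

Consider a bandit with a set $A$ of $K\geq2$ arms in which every play has a cost as well as a reward. A play of $a\in A$ returns a reward--cost pair $(X,Y)\in[0,1]^2$, drawn independently of the past from an unknown distribution $\nu_a$ with means $(\mu_a,C_a)$. The two coordinates may be dependent. A threshold $C\in(0,1)$ is given, and we call $\nu=(\nu_a)_{a\in A}$ an \emph{instance} of the constrained multi-armed bandit (CMAB) problem if the feasible set $A_f:=\{a: C_a\leq C\}$ is not empty. Let $\mu^*:=\max_{a\in A_f}\mu_a$, $A_f^*:=\{a\in A_f:\mu_a=\mu^*\}$, and $\sigma:=\sqrt{C(1-C)}$.

A \emph{strategy} $\pi$ selects an arm $I_t^\pi$ at each time $t\geq1$ from its past observations and private random variables. Let $T_a^\pi(t)$ be its number of plays of $a$ up to time $t$. Following~\cite{cgs}, we charge an arm the loss $\ell_a:=\max\{\Delta_a,\Gamma_a\}$, where $\Delta_a:=(\mu^*-\mu_a)^+$ and $\Gamma_a:=(C_a-C)^+$. It vanishes exactly on $A_f^*$. The \emph{probability of wrong selection}, the \emph{instantaneous regret}, and the \emph{cumulative regret} are
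\[
e_t^\pi(\nu):=\Pr\{I_t^\pi\notin A_f^*\},\qquad r_t^\pi(\nu):=E[\ell_{I_t^\pi}],\qquad R_t^\pi(\nu):=\sum_{s=1}^t r_s^\pi(\nu).
\]
Let $\Pi_\kappa$ be the set of strategies such that $e_t^\pi(\nu)=O(t^{-\kappa+\epsilon})$ for every instance $\nu$ and every $\epsilon>0$. The implied constant may depend on $\nu$ and $\epsilon$.

Chang~\cite{chang} formulated the CMAB problem, with independent rewards and costs, under the criterion $e_t^\pi\to0$, which he traces to Robbins~\cite{robbins}. He extended the $\epsilon_t$-greedy strategy of Auer \emph{et al.}~\cite{auer} and gave a rate of order $1/t$ when the exploration is tuned to the unknown gaps. His finite-time bound is void if two mean rewards coincide or if $C_a=C$ for some arm, and he left both these cases and the optimal regret as open questions. The law of large numbers does not settle the boundary case, because a sample mean that converges to $C$ need not stay below $C$.

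Later work has mostly treated the cumulative regret. Kagrecha \emph{et al.}~\cite{kagrecha} and Chen \emph{et al.}~\cite{cgs} obtained logarithmic regret on each instance. The latter paper, which is the closest to ours, also proves a worst-case bound with leading term $\sqrt{28Kt\ln t}$. Without constraints the worst-case order is $\sqrt{Kt}$~\cite{moss}, and it is compatible with the Lai--Robbins optimum~\cite{lai,bk} on every instance~\cite{switch}. For the instantaneous criterion without constraints, Zhan \emph{et al.}~\cite{zhan} proved the order $1/t$ for a strategy that does not know the gaps.

Our goal is to solve the instantaneous problem to first order, both on each instance and in the worst case. We show that for $\kappa\in[1/2,1]$,
\begin{equation}\label{eq:frontier}
\min_{\pi\in\Pi_\kappa}\ \limsup_{t\to\infty}\ \sqrt{\frac{t}{\ln t}}\ \sup_\nu r_t^\pi(\nu)=\sigma\sqrt{K-2+2\kappa}.
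\end{equation}
This covers the whole trade-off: $\Pi_\kappa$ is empty for $\kappa>1$, and no strategy improves on the value at $\kappa=1/2$. Thus the factor $\sqrt{\ln t}$ is unavoidable, and insisting on the fastest rate replaces $K-1$ by $K$. When $\mu^*<1$, our minimizer for $\kappa=1$ also has a probability of wrong selection of exact order $1/t$, with the best constant.

The link between the instantaneous and cumulative criteria is an identity of independent interest. From any strategy $\pi$ we build a strategy $\bar\pi$ such that $r_t^{\bar\pi}=R_t^\pi/t$ for \emph{all} $t$ and all instances. For one prescribed time this is the familiar device of recommending a uniformly chosen past play~\cite{bms}. The point is to do it at all times, although a time spent on repeating an old play cannot be used to advance $\pi$. Cai \emph{et al.}~\cite{cai} give a reduction with a similar purpose for learning in games, based on playing averaged iterates. Liu \emph{et al.}~\cite{liu} study a high-probability last-iterate criterion, which is different from ours.

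\section{Algorithm}\label{sec:algo}

We first describe a base strategy $\pi_\kappa$, whose steps are indexed by $s$, and then a way of replaying it. The base strategy records the outcomes of some of its plays. Let $N_a(s)$ be the number of records of $a$ after step $s$, and let $(X_{a,j},Y_{a,j})$ be the $j$th record. Put $\bar X_a(n):=\frac1n\sum_{j\leq n}X_{a,j}$, with $\bar X_a(0):=0$, and $S_a(n):=\sum_{j\leq n}(Y_{a,j}-C)$. We use the sequences
\[
u_s:=\max\{1,s/K\},\qquad L_s:=\ln u_s+2\ln\ln(eu_s),\qquad \delta_s:=1/\ln\ln(u_s+16).
\]
In the definitions for step $s$, $n$ stands for $N_a(s-1)$. The arm $a$ is \emph{heavy} at step $s$ if $n\geq\sqrt{u_s}$, and \emph{light} otherwise.

For $x<1$ and a probability vector $p=(p_0,p_1,p_2)$, let
\[
g_{p,x}(X,Y):=p_0+p_1\frac{1-X}{1-x}+p_2\frac YC,\qquad
\Phi_a(n,x):=\max_p\sum_{j\leq n}\ln g_{p,x}(X_{a,j},Y_{a,j}).
\]
The statistic $\Phi_a(n,x)$ is nonnegative and nondecreasing in $x$. It measures the evidence against the hypothesis that $a$ is feasible with mean reward at least $x$. With $\sup\emptyset=-\infty$ and $w(u,n):=\sqrt{(\ln(u/n))^+/n}$, define
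\begin{align*}
U_a(s)&:=\sup\{x<1:\Phi_a(n,x)\leq L_s+2\ln(n+1)\},\\
B_a(s)&:=\begin{cases}U_a(s)&\text{if $a$ is light,}\\ \min\{U_a(s),\ \bar X_a(n)+w(u_s,n)\}&\text{if $a$ is heavy.}\end{cases}
\end{align*}
Here $\Phi_a$ is a two-dimensional form of the dual statistic of Honda and Takemura~\cite{honda}, and $w$ is the bonus of~\cite{moss,degenne}. Changing the index with the sample size is an idea of~\cite{switch}.

The evidence against feasibility alone is measured by a sequential test of the type in~\cite{robbins70}. With $\lambda_i:=e^{-\sqrt i}$ and $\psi(\lambda):=\sigma^2\lambda^2(1+\lambda)/2$, let
\[
G_a(n):=\max_{i\geq1}\{\lambda_iS_a(n)-n\psi(\lambda_i)-\ln(i(i+1))\}.
\]
The arm $a$ is \emph{suspect} at step $s$ if it is heavy and $G_a(n)>L_s/2$. A suspect arm is \emph{rejected} at that step if $G_a(n)>\kappa L_s$ \emph{or if another arm is also suspect}. The second clause produces the constant in~(\ref{eq:frontier}).

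Finally, let $x_s$ be the recorded average reward of an arm with the most records before step $s$, minus $1/s$. Let
\[
\hat D_a(s):=\frac{\Phi_a(n,x_s)}{\max\{n,1\}},\qquad \gamma_a(s):=\delta_s+\frac1{\delta_s^2+\hat D_a(s)}.
\]
The number $\gamma_a(s)$ sets the rate of a random exploration as in~\cite{auer,chang}, with the rate estimated from the data in the spirit of~\cite{combes}. Note that $\delta_s\leq\gamma_a(s)\leq2\delta_s^{-2}$. All ties are broken by a fixed rule.

\medskip
\noindent\textbf{The base strategy $\pi_\kappa$}
\begin{itemize}
\item[1.] \textbf{Initialization:} Set $s=1$ and $N_a(0)=0$ for all $a\in A$.
\item[2.] \textbf{Loop:}
\begin{itemize}
\item[2.1] Let $A_s$ be the set of arms that are not rejected and have $U_a(s)>-\infty$. Draw $(a_s,\omega_s)$ uniformly from $A\times[0,1]$, independently of the past.
\item[2.2] \textbf{Random Selection:} If $a_s$ is light and $\omega_s\leq\gamma_{a_s}(s)/u_s$, play $a_s$.\\
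\textbf{Index Selection:} Otherwise, if $A_s\neq\emptyset$, play an arm in $\argmax_{a\in A_s}B_a(s)$.\\
\textbf{Default Selection:} Otherwise, play a fixed arm.
\item[2.3] Record the outcome unless Default Selection was used. Set $s\leftarrow s+1$.
\end{itemize}
\end{itemize}
\medskip

The replay applies to an arbitrary strategy $\pi$. Let $h_t(j):=\sum_{i=j}^t1/i$, with an empty sum equal to zero. For $1\leq j\leq t$ put
\[
\alpha_t(j):=\min\{1,h_t(j)\}-\min\{1,h_{t-1}(j)\},\qquad \beta_t(j):=\frac1t-\alpha_t(j).
\]

\noindent\textbf{The replay $\bar\pi$ of a strategy $\pi$}
\begin{itemize}
\item[1.] \textbf{Initialization:} Draw $\xi$ uniformly from $(0,1)$. Set $t=1$ and $M_0=0$.
\item[2.] \textbf{Loop:}
\begin{itemize}
\item[2.1] Let $M_t:=\max\{j\leq t:h_t(j)\geq\xi\}$.
\item[2.2] \textbf{Fresh Play:} If $M_t>M_{t-1}$, set $J_t=M_t$, let $\pi$ make its next play, and give it the outcome.\\
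\textbf{Repeated Play:} Otherwise, independently draw $J_t$ with probabilities proportional to $\beta_t(\cdot)$. Play the arm that $\pi$ chose at its step $J_t$ and discard the outcome.
\item[2.3] Set $t\leftarrow t+1$.
\end{itemize}
\end{itemize}
\medskip

The \emph{guarded replay} $\hat\pi$ differs from $\bar\pi$ in one respect. If the arm of a Repeated Play was chosen fewer than $\sqrt{u_t}$ times in the first $M_t$ steps of $\pi$, it is replaced by the arm chosen most often in those steps. Our final strategy is the guarded replay $\hat\pi_\kappa$ of $\pi_\kappa$. It uses only $K$, $C$, and $\kappa$.

\section{Convergence}\label{sec:conv}

For an instance with $\mu^*<1$ and an arm $a\notin A_f^*$, let
\[
D_a:=\max_pE_{\nu_a}[\ln g_{p,\mu^*}(X,Y)].
\]
The maximum exists by upper semicontinuity and is finite because $g_{p,\mu^*}$ is bounded. It is positive because $(1-X)/(1-\mu^*)$ or $Y/C$ has mean greater than one.

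\begin{thm}\label{thm:main}
Let $K\geq2$, $C\in(0,1)$, and $\kappa\in[1/2,1]$.
\begin{itemize}
\item[(i)] Every $\pi\in\Pi_\kappa$ satisfies, as $t\to\infty$,
\[
\sup_\nu r_t^\pi(\nu)\geq(1-o(1))\,\sigma\sqrt{\frac{(K-2+2\kappa)\ln(t/K)}t}.
\]
For $\kappa=1/2$ this holds uniformly over all strategies and all $K$, as $t/K\to\infty$.
\item[(ii)] There is a constant $c_0$ depending only on $C$ such that for all $t\geq K$ and all instances, both $r_t^{\hat\pi_\kappa}$ and $R_t^{\pi_\kappa}/t$ are at most
\[
b_t:=\sigma\sqrt{\frac{(K-2+2\kappa)\ln(t/K)}t}+c_0\sqrt{\frac Kt}.
\]
\item[(iii)] We have $\hat\pi_\kappa\in\Pi_\kappa$. Suppose further that $\mu^*<1$, and that either $\kappa=1$ or some optimal arm has mean cost less than $C$. Then
\[
\lim_{t\to\infty}t\Pr\{I_t^{\hat\pi_\kappa}=a\}=\frac1{D_a}\qquad\text{for every }a\notin A_f^*.
\]
\item[(iv)] If $\pi\in\Pi_1$, $\mu^*<1$, and $a\notin A_f^*$, then $\limsup_{t\to\infty}t\Pr\{I_t^\pi=a\}\geq1/D_a$.
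\end{itemize}
\end{thm}

Parts (i)--(iii) give~(\ref{eq:frontier}), and (iv) shows that $\Pi_\kappa$ is empty for $\kappa>1$. The instances used for (i) have deterministic rewards, so~(\ref{eq:frontier}) also holds in the independent model of~\cite{chang}.

Before the proof, we explain the constant. An attractive arm with $C_a=C+\theta$ loses only $\theta$ per play. Abandoning it loses a constant if in fact $C_a=C$. To keep the worst-case regret near $t^{-1/2}$, a strategy must therefore collect a log-likelihood ratio of about $\frac12\ln t$ before it abandons the arm. This takes about $\sigma^2(\ln t)/\theta^2$ plays, and $K-1$ such arms consume all the time when $\theta^2=\sigma^2(K-1)(\ln t)/t$. A similar asymmetry causes the logarithmic cost of adaptation in estimation~\cite{brownlow}.

The rate $t^{-\kappa}$ requires evidence $\kappa\ln t$, so one might expect $2\kappa(K-1)$ in~(\ref{eq:frontier}). However, this rate is required only on fixed instances, where an infeasible arm is very unlikely to be heavy at a late step. Two suspect arms then indicate two independent false alarms, each of probability about $t^{-1/2}$. Hence only one arm has to be tested at the stricter level.

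We first establish the property of the replay. It uses nothing about the constraint.

\begin{thm}\label{thm:replay}
For every strategy $\pi$ the replay is well defined. For all instances, all $a\in A$, and all $t\geq1$,
\[
\Pr\{I_t^{\bar\pi}=a\}=\frac{E[T_a^\pi(t)]}t.
\]
In particular $r_t^{\bar\pi}=R_t^\pi/t$. Moreover, $r_t^{\hat\pi}\leq R_t^\pi/t+\sqrt{K/t}$ for $t\geq K$.
\end{thm}
\begin{IEEEproof}
Since $h_t(1)\geq1$, $M_t$ exists, and it is nondecreasing in $t$. For $2\leq j\leq t$,
\[
h_{t-1}(j-1)=h_t(j)-\frac1t+\frac1{j-1}\geq h_t(j).
\]
Thus $M_t-M_{t-1}\in\{0,1\}$, and $M_t$ is the number of steps that $\pi$ has made by time $t$. From $\Pr\{M_t\geq j\}=\min\{1,h_t(j)\}$ we get
\[
\Pr\{M_{t-1}=j-1,\ M_t=j\}=\alpha_t(j)\in[0,1/t].
\]
It follows that $\beta_t(j)\geq0$ and that a Repeated Play has probability $\sum_j\beta_t(j)$.

Let $k_t:=\max\{j:h_t(j)\geq1\}$ and $k_0:=0$. Then $M_t\geq k_t$, $k_t/t\to1/e$, and
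\begin{equation}\label{eq:alpha}
\alpha_t(j)=1/t\ \text{ for }k_t<j\leq t,\qquad \alpha_t(j)=0\ \text{ for }j\leq k_{t-1}.
\end{equation}
So $\beta_t$ is supported on $\{1,\dots,k_t\}$, and a Repeated Play always refers to a step that has been made. Also $\Pr\{J_t=j\}=\alpha_t(j)+\beta_t(j)=1/t$ for $j\leq t$. Given the whole schedule $(M_t,J_t)_{t\geq1}$, the strategy $\pi$ receives independent samples from the arms it requests. Its trajectory therefore has its usual law and is independent of the schedule. Since $I_t^{\bar\pi}=I_{J_t}^\pi$, the identity follows.

For $t\geq K$, given $\xi$ and the trajectory, at most $K\sqrt{u_t}=\sqrt{Kt}$ values of $J_t$ trigger the replacement in $\hat\pi$. Given a Repeated Play, each has probability at most $1/(t\sum_j\beta_t(j))$. Thus a replacement has probability at most $\sqrt{K/t}$, and the last claim follows from $\ell_a\leq1$.
\end{IEEEproof}

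We state the standard inequalities that we need (see, e.g.,~\cite{howard}). Ville's inequality says that a nonnegative supermartingale starting at one ever reaches $e^z$ with probability at most $e^{-z}$. For averages $\bar Z_n$ of i.i.d.\ variables in an interval of length $h$, the maximal Hoeffding inequality gives, for real $n_0>0$ and $y\geq0$,
\begin{equation}\label{eq:hoeff}
\Pr\{\exists n\geq n_0:\ \bar Z_n-E[Z_1]\geq y\}\leq e^{-2n_0y^2/h^2},
\end{equation}
and likewise for the lower tail. For a sum $Z$ of independent indicators with $E[Z]=m$, the Chernoff bounds give $\Pr\{Z\leq m-y\}\leq e^{-y^2/(2m)}$ for $y\geq0$, and $\Pr\{Z\geq y\}\leq e^{-y}$ for $y\geq e^2m$.

Whether a play is recorded is decided before its outcome is seen. We may therefore regard the records of the arms as independent i.i.d.\ sequences drawn in advance.

\begin{lem}\label{lem:valid}
For $b\in A_f$, $a^*\in A_f^*$, $z\geq0$, and $s\geq1$,
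\[
\Pr\{\sup_nG_b(n)>z\}\leq e^{-z},\qquad \Pr\{\exists s'\geq s:\ U_{a^*}(s')<\mu^*\}\leq e^{-L_s}.
\]
\end{lem}
\begin{IEEEproof}
Let $0<\lambda\leq1$. By convexity, $E[e^{\lambda(Y_{b,1}-C)}]$ is at most its value for a Bernoulli cost with mean $C$. This is at most $1+\psi(\lambda)$, because $e^v\leq1+v+v^2(1+\lambda)/2$ for $|v|\leq\lambda$. So $\exp(\lambda_iS_b(n)-n\psi(\lambda_i))$ is a supermartingale. Ville's inequality and $\sum_i1/(i(i+1))=1$ give the first bound.

For the second we use a mixture argument as in~\cite{ajk}. Fix $x<\mu^*$. Then $E_{\nu_{a^*}}[g_{p,x}]\leq1$ for all $p$. Hence the average $\mathcal M_n$ of $\prod_{j\leq n}g_{p,x}(X_{a^*,j},Y_{a^*,j})$ over a uniform $p$ is a supermartingale starting at one. The product is a nonnegative combination of monomials $p_0^{n_0}p_1^{n_1}p_2^{n_2}$ of degree $n$. Each has average $2\,n_0!n_1!n_2!/(n+2)!$ and maximum at most $n_0!n_1!n_2!/n!$. This gives the bound $e^{\Phi_{a^*}(n,x)}\leq(n+1)^2\mathcal M_n$ of~\cite{cover}. By Ville's inequality, the event
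\[
\{\exists n:\ \Phi_{a^*}(n,x)>L_s+2\ln(n+1)\}
\]
has probability at most $e^{-L_s}$. These events increase with $x$. Since $L_{s'}\geq L_s$ for $s'\geq s$, their union over $x<\mu^*$ contains the event in the statement.
\end{IEEEproof}

We now prove the four parts of Theorem~\ref{thm:main} in order.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(i)]
Label the arms $0,1,\dots,K-1$. Fix $\epsilon\in(0,1/6)$ and let $\Lambda:=\ln(t/K)$. Put $\kappa_1:=\kappa$ and $\kappa_a:=1/2$ for $a\geq2$, and define
\[
d:=\frac{\Lambda}{(1+\epsilon)t}\sum_{a\geq1}(\kappa_a-3\epsilon),\qquad n_a:=\frac{(\kappa_a-3\epsilon)\Lambda}d.
\]
Then $\sum_{a\geq1}n_a=(1+\epsilon)t$ and $d\leq\Lambda e^{-\Lambda}\to0$. Choose $\theta>0$ such that the Kullback--Leibler divergence of Bernoulli$(C+\theta)$ from Bernoulli$(C)$ is $d$. By Taylor expansion,
\begin{equation}\label{eq:theta}
\theta\sim\sigma\sqrt{2d}\geq\sigma\sqrt{\frac{1-6\epsilon}{1+\epsilon}\cdot\frac{(K-2+2\kappa)\Lambda}t}.
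\end{equation}
It suffices to show that $\sup_\nu r_t^\pi(\nu)\geq(1-o(1))\theta$. We may therefore assume that $\sup_\nu r_t^\pi(\nu)\leq\theta$. We drop the superscript $\pi$.

In all the instances below the rewards are deterministic: $\mu_0=0$, $\mu_1=1$, and $\mu_a=1/2$ for $a\geq2$. Arm $0$ has cost zero, and the other arms have Bernoulli costs. Under $P$ their means are all $C+\theta$. Under $Q_a$, for $a\geq1$, only the mean of arm $a$ is changed to $C$. Under $Q_0$ their means are all $C$. Note that $Q_0$ does not depend on $t$.

Under $P$, the log-likelihood ratio of Bernoulli$(C+\theta)$ to Bernoulli$(C)$ for one cost has mean $d$ and variance $(2+o(1))d$. For the random walk $Z$ with these increments, Kolmogorov's maximal inequality gives, for large $\Lambda$ and $n\leq\Lambda/d$,
\begin{equation}\label{eq:kolm}
P\Bigl\{\max_{j\leq n}Z(j)>nd+\epsilon\Lambda\Bigr\}\leq\frac3{\epsilon^2\Lambda}.
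\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\max_{a\geq1}P\{I_t=0,\ T_a(t-1)\leq n_a\}\to0.
\end{equation}

First let $\kappa_a=1/2$. Under $Q_a$ arm $0$ has loss at least $1/2$, so $Q_a\{I_t=0\}\leq2\theta$. The log-likelihood ratio of $P$ to $Q_a$ before time $t$ is the walk formed by the costs of $a$, evaluated at $T_a(t-1)$. By~(\ref{eq:kolm}) and a change of measure,
\[
P\{I_t=0,\ T_a(t-1)\leq n_a\}\leq\frac3{\epsilon^2\Lambda}+2\theta e^{(1/2-2\epsilon)\Lambda}.
\]
Since $\theta=O(\sqrt\Lambda e^{-\Lambda/2})$, this tends to zero uniformly in $K$ and $\pi$.

It remains to treat $a=1$ when $\kappa>1/2$. Now $K$ is fixed and $\pi\in\Pi_\kappa$. Let $q:=\lfloor\epsilon\Lambda/d\rfloor$, which is of order $t$. Let $\tau$ be the smaller of $t-1$ and the first time $s$ with $s-T_1(s)=q$. The event
\[
F:=\{\tau-T_1(\tau)=q\}\cup\{\tau=t-1,\ I_t\neq1\}
\]
contains $\{I_t=0\}$. It is determined by the observations up to $\tau$ and the private randomization. Arm $1$ is the only optimal arm under $Q_0$, so Markov's inequality gives
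\[
Q_0(F)\leq\frac1q\sum_{s<t}e_s(Q_0)+e_t(Q_0)\leq t^{-\kappa+o(1)}.
\]
Under $P$ the costs observed from arms $1,\dots,K-1$, in order of observation, are i.i.d. So the log-likelihood ratio of $P$ to $Q_0$ at $\tau$ is a walk $Z$ after at most $\tau$ steps. If $T_1(t-1)\leq n_1$, then $\tau\leq n_1+q\leq(\kappa-2\epsilon)\Lambda/d$. By~(\ref{eq:kolm}) and a change of measure at $\tau$,
\[
P\{I_t=0,\ T_1(t-1)\leq n_1\}\leq\frac3{\epsilon^2\Lambda}+e^{(\kappa-\epsilon)\Lambda}Q_0(F)\to0.
\]
This proves~(\ref{eq:claim}).

Writing $[\cdot]$ for an indicator, we always have
\[
\sum_{a\geq1}n_a[T_a(t-1)\leq n_a]\geq\sum_{a\geq1}(n_a-T_a(t-1))\geq\epsilon t.
\]
Multiply by $[I_t=0]$ and take expectations. With~(\ref{eq:claim}) this gives $\epsilon tP\{I_t=0\}\leq(1+\epsilon)t\cdot o(1)$. Under $P$ every arm other than $0$ has loss $\theta$. Hence $r_t(P)=(1-o(1))\theta$. We conclude by letting $\epsilon\to0$ in~(\ref{eq:theta}).
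\end{IEEEproof}

In the next two proofs, $I_s$ and $T_a$ refer to the base strategy $\pi_\kappa$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(ii)]
By Theorem~\ref{thm:replay} it suffices to bound $R_t^{\pi_\kappa}$. We use $\ell_a\leq\Delta_a+\Gamma_a$. Let $u:=t/K$ and $c:=K-2+2\kappa$, and fix $a^*\in A_f^*$.

Call step $s$ \emph{faulty} if $a^*$ is suspect or $U_{a^*}(s)<\mu^*$. By Lemma~\ref{lem:valid} this has probability at most $e^{-L_s/2}+e^{-L_s}\leq2\sqrt{K/s}$. So the expected number of faulty steps up to $t$ is at most $4\sqrt{Kt}$. At all other steps $a^*\in A_s$ and the play is recorded. There are at most $K\lceil\sqrt u\rceil\leq2\sqrt{Kt}$ recorded plays of light arms.

\emph{Reward shortfall.} Let $V_s:=\sup_{n\geq1}(\mu^*-\bar X_{a^*}(n)-w(u_s,n))^+$. Split the values of $n$ into block $0$, where $n\geq u_s/2$, and blocks $i\geq1$, where $u_s2^{-i-1}\leq n<u_s2^{-i}$. On block $i$ we have $w(u_s,n)^2\geq2^ii(\ln2)/u_s$. Applying~(\ref{eq:hoeff}) to each block,
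\[
E[V_s]\leq\sum_{i\geq0}2^{-i}\int_0^\infty e^{-u_s2^{-i}z^2}dz\leq\frac4{\sqrt{u_s}}.
\]
Suppose that a heavy arm $a$ with $n$ records is played at a non-faulty step $s\leq t$. This is an Index Selection, so $\bar X_a(n)+w(u,n)\geq B_a(s)\geq B_{a^*}(s)\geq\mu^*-V_s$. With $y:=u^{-1/2}$ it follows that
\[
\Delta_a\leq V_s+y+w(u,n)+(\bar X_a(n)-\mu_a-y)^+.
\]
Each pair $(a,n)$ occurs at most once, and
\begin{gather*}
\sum_{n\geq1}w(u,n)\leq\int_0^u\sqrt{\frac{\ln(u/v)}v}\,dv=\sqrt{2\pi u},\\
\sum_{n\geq1}E[(\bar X_a(n)-\mu_a-y)^+]\leq\int_y^\infty\sum_{n\geq1}e^{-2nz^2}dz\leq\frac1{2y}.
\end{gather*}
Adding the faulty steps and the plays of light arms gives
\begin{equation}\label{eq:reward}
\sum_{s\leq t}E[\Delta_{I_s}]\leq19\sqrt{Kt}.
\end{equation}

\emph{Constraint violation.} Write $N_a:=N_a(t)$. For an infeasible arm, Wald's identity gives $\Gamma_aE[N_a]=E[S_a(N_a)]$. Let $A'$ be the set of infeasible arms with $N_a-1\geq\sqrt u$. Every other infeasible arm has $S_a(N_a)\leq2\sqrt u$. Unrecorded plays occur only at faulty steps. Therefore
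\[
\sum_{s\leq t}E[\Gamma_{I_s}]\leq6\sqrt{Kt}+E\Bigl[\sum_{a\in A'}S_a(N_a)\Bigr].
\]
An arm in $A'$ was heavy at its last recorded play, so it was chosen by Index Selection and was not rejected. One record increases $G_a$ by at most one. Hence $G_a(N_a)\leq\kappa L_t+1$ for all $a\in A'$.

Moreover, at most one arm of $A'$ has $G_a(N_a)>L_t/2+1$. If there were two, consider the later of their last recorded plays. At that step both arms were suspect, so the arm that was played was rejected, a contradiction. As $|A'|\leq K-1$, we obtain
\[
\sum_{a\in A'}G_a(N_a)\leq\kappa L_t+(K-2)\frac{L_t}2+K=\frac{cL_t}2+K.
\]
By the definition of $G_a$ and $\sum_aN_a\leq t$, for every $i\geq1$,
\begin{equation}\label{eq:viol}
\sum_{a\in A'}S_a(N_a)\leq\frac{t\sigma^2\lambda_i(1+\lambda_i)}2+\frac{cL_t/2+K+K\ln(i(i+1))}{\lambda_i}.
\end{equation}
Let $\lambda:=\sigma^{-1}\sqrt{c(\ln u)/t}$. Since $K/2\leq c\leq K$, it is of order $\sqrt{(\ln u)/u}$, with constants depending only on $C$. For $u$ larger than some $u_0(C)$, take $i:=\lceil\ln^2\lambda\rceil$. Then $i=O(\ln^2u)$ and $1\leq\lambda/\lambda_i\leq1+O(1/\ln u)$. The right side of~(\ref{eq:viol}) is thus at most
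\[
\sigma\sqrt{ct\ln u}\,\Bigl(1+O\Bigl(\frac{\ln\ln u}{\ln u}\Bigr)\Bigr)=\sigma\sqrt{ct\ln u}+O(\sqrt{Kt}).
\]
Together with~(\ref{eq:reward}), this proves the claim for $u>u_0(C)$. For the remaining $u$, use $R_t^{\pi_\kappa}\leq t\leq\sqrt{u_0(C)Kt}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(iii)]
The instance is now fixed, and constants may depend on it. Choose $a^*\in A_f^*$, with $C_{a^*}<C$ if possible. Choose $x_0<\mu^*$ greater than $\mu_a$ for every $a\in A_f\setminus A_f^*$. Call step $s$ \emph{bad} if $a^*\notin A_s$ or $B_{a^*}(s)\leq x_0$. Let $W(t)$ be the number of bad steps up to $t$.

\emph{Step 1: a crude count.} Let $a\notin A_f^*$. Choose $p$ with $p_0>0$ so that the bounded variables $Z_j:=\ln g_{p,x_0}(X_{a,j},Y_{a,j})$ have positive mean. Take $p_1=0$ and a small $p_2$ if $a$ is infeasible, and $p_2=0$ and a small $p_1$ otherwise. Let $m_a(t)$ be the largest $n\geq0$ with $\sum_{j\leq n}Z_j\leq L_t+2\ln(n+1)$.

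Suppose that $a$ has $n$ records and is chosen by Index Selection at a step $s\leq t$. If $a$ is infeasible, then $U_a(s)>-\infty$ implies $n\leq m_a(t)$. If $a$ is feasible and the step is not bad, then $U_a(s)>x_0$ implies the same. Define
\[
H_a(t):=m_a(t)+1+\sum_{s\leq t}[a_s=a,\ \omega_s\leq2\delta_s^{-2}/u_s].
\]
Then $H_a(t)$ bounds the number of plays of $a$ at the steps up to $t$ that are not bad. If $a$ is infeasible it also bounds $N_a(t)$. By~(\ref{eq:hoeff}) and the Chernoff bound, there are $c_1,c_2>0$ such that for $t\geq2$,
\begin{equation}\label{eq:H}
T_a(t)\leq H_a(t)+W(t),\qquad \Pr\{H_a(t)\geq y\}\leq2e^{-c_1y}\ \text{ for }y\geq c_2\ln^2t.
\end{equation}

\emph{Step 2: bad steps.} By Lemma~\ref{lem:valid} and~(\ref{eq:hoeff}),
\[
\Pr\{s\text{ is bad}\}\leq e^{-L_s}+e^{-2\sqrt{u_s}(\mu^*-x_0)^2}+\Pr\{a^*\text{ is rejected at }s\}.
\]
The variables $\sup_nG_b(n)$ for different arms are independent. So $a^*$ and a given other feasible arm are both suspect with probability at most $e^{-L_s}$. A suspect infeasible arm must be heavy. Hence
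\[
\Pr\{a^*\text{ is rejected at }s\}\leq e^{-\kappa L_s}+Ke^{-L_s}+\sum_{b\notin A_f}\Pr\{H_b(s)\geq\sqrt{u_s}\}=O(e^{-\kappa L_s}).
\]
As $e^{-L_s}=O(1/(s\ln^2s))$, we get $E[W(t)]=O(t^{1-\kappa})$, and so
\begin{equation}\label{eq:crude}
E[T_a(t)]=O(t^{1-\kappa}+\ln^2t).
\end{equation}
The guarded replay can substitute $a$ at time $t$ only if $T_a(t)\geq k_t/K$. Theorem~\ref{thm:replay} and Markov's inequality then give $\Pr\{I_t^{\hat\pi_\kappa}=a\}=O(E[T_a(t)]/t)$. This proves $\hat\pi_\kappa\in\Pi_\kappa$.

From now on we make the further assumptions of (iii). If $C_{a^*}<C$, then $a^*$ can be suspect only if $S_{a^*}(n)>0$ for some $n\geq\sqrt{u_s}$. This has probability at most $\exp(-2\sqrt{u_s}(C-C_{a^*})^2)$. So in this case, as well as for $\kappa=1$, the total number $W:=W(\infty)$ of bad steps has finite mean. Since $T_a(t)\leq2\max\{H_a(t),W\}$,~(\ref{eq:H}) and dominated convergence give
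\begin{equation}\label{eq:tail}
E\bigl[T_a(t)\,[T_a(t)\geq\sqrt{u_t}]\bigr]\to0.
\end{equation}

\emph{Step 3: plays in a window.} We show that, uniformly over integers $t'\in[t/3,t]$,
\begin{equation}\label{eq:window}
E[T_a(t)-T_a(t')]=\frac{\ln(t/t')}{D_a}+o(1).
\end{equation}
Let $t$ be large, and put $\delta:=\delta_t$, $t_0:=\exp(\sqrt{\ln t})$, and $n_0:=(\ln t)^{1/3}$. Then $\delta\leq\delta_s\leq3\delta$ for $t_0\leq s\leq t$. Let
\[
\mathcal N_v(s_1,s_2):=\sum_{s_1<s\leq s_2}[a_s=a,\ \omega_s\leq v/u_s].
\]
In all the cases used below, this is a sum of independent indicators with means $v/s$. We claim that each of the following events fails with probability smaller than every negative power of $\ln t$.
\begin{itemize}
\item[(a)] For all $s\geq t_0$ and $b\notin A_f^*$, $H_b(s)+W\leq s^{1/3}$.
\item[(b)] For all $s\geq t_0$, $|x_s-\mu^*|\leq\delta^3$ and $B_{a^*}(s)>\mu^*-\delta^3$.
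\item[(c)] For all $n\geq n_0$ and $|x-\mu^*|\leq\delta^3$, $|\Phi_a(n,x)/n-D_a|\leq\delta^2$.
\item[(d)] $\mathcal N_\delta(\sqrt{t_0},t_0)\geq n_0$ and $\mathcal N_{1/D_a+\delta/2}(t_0,t/3)\geq(1/D_a+\delta/4)\ln t$.
\end{itemize}

For (a), sum~(\ref{eq:H}) over $s\geq t_0$ and apply Markov's inequality to $W$. The failure probability is $O(t_0^{-1/3})$.

On (a), the arm with the most records before a step $s\geq t_0$ has at least $s/(2K)$ records, and it is optimal. So (b) follows from~(\ref{eq:hoeff}) for the optimal arms and from Lemma~\ref{lem:valid}.

For (c), replacing $x$ by $\mu^*$ multiplies $g_{p,x}$ by $1+O(\delta^3)$, uniformly in $p$ and the sample, because $\mu^*<1$. Let $q:=\lceil\delta^{-3}\rceil$, and consider the grid of probability vectors whose entries are positive multiples of $1/(q+3)$. Every $p$ is at most $1+3/q$ times some grid point, coordinatewise. So restricting the maxima in $\Phi_a(n,\mu^*)/n$ and $D_a$ to the grid changes each by at most $3\delta^3$. The grid has $O(q^2)$ points, and at each of them $\ln g_{p,\mu^*}$ has a range of length $O(\ln q)$. By~(\ref{eq:hoeff}) and the union bound, (c) fails with probability at most $O(q^2)\exp(-c_3n_0\delta^4/\ln^2q)$ for some $c_3>0$. This is small enough since $\delta\sim1/\ln\ln t$.

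The two sums in (d) have means $(1+o(1))\delta\sqrt{\ln t}/2$ and $(1/D_a+\delta/2)\ln t-O(\sqrt{\ln t})$. So (d) follows from the Chernoff bound.

Let $\mathcal E$ be the intersection of the four events, and work on $\mathcal E$. Arm $a$ has at least $n_0$ records by step $t_0$. Otherwise it would be light throughout $(\sqrt{t_0},t_0]$, where $\gamma_a(s)\geq\delta$, and the first part of (d) would give a contradiction. For $t_0<s\leq t$, the arm is light by (a), and $|\hat D_a(s)-D_a|\leq\delta^2$ by (b) and (c). Therefore
\begin{equation}\label{eq:gamma}
1/D_a+\delta/2\leq\gamma_a(s)\leq1/D_a+4\delta\qquad\text{for }t_0<s\leq t.
\end{equation}
By the second part of (d), $a$ has $n\geq(1/D_a+\delta/4)\ln t$ records at every step $s\in(t/3,t]$. For such $n$, (c) gives
\[
\Phi_a(n,\mu^*-\delta^3)-2\ln(n+1)\geq n(D_a-2\delta^2)\geq(1+\delta D_a/5)\ln t>L_t.
\]
Thus $U_a(s)\leq\mu^*-\delta^3<B_{a^*}(s)$. In this range, $a$ can be played at a step that is not bad only by Random Selection.

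Using~(\ref{eq:gamma}) on $\mathcal E$ and Step 1 on its complement, we obtain
\[
\mathcal N_{1/D_a}(t',t)[\mathcal E]\leq T_a(t)-T_a(t')\leq\mathcal N_{1/D_a+4\delta}(t',t)+W(t)-W(t')+H_a(t)[\mathcal E^c].
\]
Both sums $\mathcal N$ have mean $\ln(t/t')/D_a+o(1)$ and bounded second moments. Also $E[W(t)-W(t')]\to0$ and $E[H_a(t)^2]=O(\ln^4t)$. The Cauchy--Schwarz inequality now gives~(\ref{eq:window}).

\emph{Step 4: the replay.} The probability that $a$ is chosen in a Fresh Play at time $t$ is $\sum_j\alpha_t(j)\Pr\{I_j=a\}$. By~(\ref{eq:alpha}), $t$ times this sum lies between $E[T_a(t)-T_a(k_t)]$ and $E[T_a(t)-T_a(k_{t-1})]$. Since $k_t/t\to1/e$, both tend to $1/D_a$ by~(\ref{eq:window}).

The schedule is independent of the base trajectory and $\beta_t(j)\leq1/t$. So $\hat\pi_\kappa$ chooses $a$ in a Repeated Play with probability at most
\[
\frac1tE\bigl[T_a(t)\,[T_a(t)\geq\sqrt{u_t}]\bigr]+\Pr\{T_a(t)\geq k_t/K\}.
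\]
Both terms are $o(1/t)$ by~(\ref{eq:tail}), because $k_t/K$ is of order $t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(iv)]
This is the argument of~\cite{lai,bk} with a suitable alternative. Let $g:=g_{p,\mu^*}$ attain $D_a$; it is positive $\nu_a$-almost surely. Let $f$ be any of the functions $1$, $(1-X)/(1-\mu^*)$, and $Y/C$. By optimality of $p$, $\epsilon^{-1}E_{\nu_a}[\ln(1+\epsilon(f/g-1))]\leq0$ for $0<\epsilon<1$. Fatou's lemma then gives $E_{\nu_a}[f/g]\leq1$.

Fix $\epsilon\in(0,1)$. Form $\nu_a'$ by taking the measure with density $(1-\epsilon)/g$ with respect to $\nu_a$ and placing the missing mass at $(1,0)$. Its mean reward exceeds $\mu^*$, its mean cost is less than $C$, and $\mathrm{KL}(\nu_a,\nu_a')\leq D_a-\ln(1-\epsilon)$. Replacing $\nu_a$ by $\nu_a'$ makes $a$ the only optimal arm. Let $E'$ denote expectation in the new instance. The change-of-measure inequality of~\cite{gms} states that
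\[
E[T_a^\pi(t)]\,\mathrm{KL}(\nu_a,\nu_a')\geq\Bigl(1-\frac{E[T_a^\pi(t)]}t\Bigr)\ln\frac t{t-E'[T_a^\pi(t)]}-\ln2.
\]
For $\pi\in\Pi_1$ the right side is at least $(1-o(1))\ln t$. Letting $\epsilon\to0$, we get $\liminf_tE[T_a^\pi(t)]/\ln t\geq1/D_a$. The claim follows because $E[T_a^\pi(t)]=\sum_{s\leq t}\Pr\{I_s^\pi=a\}$.
\end{IEEEproof}

The first corollary is a finite-time bound on the probability of correct selection. It remains informative with tied rewards and with arms on the boundary, the two cases left open in~\cite{chang}.

\begin{cor}\label{cor:pcs}
For $I_t=I_t^{\hat\pi_\kappa}$, every instance, $t\geq K$, and $y>0$,
\[
\Pr\{\mu_{I_t}>\mu^*-y\ \text{ and }\ C_{I_t}<C+y\}\geq1-b_t/y.
\]
If $A_f^*\neq A$, then $\Pr\{I_t\in A_f^*\}\geq1-b_t/\min_{a\notin A_f^*}\ell_a$.
\end{cor}
\begin{IEEEproof}
Apply Markov's inequality to $\ell_{I_t}$ and use Theorem~\ref{thm:main}(ii).
\end{IEEEproof}

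The second corollary transfers the trade-off to the cumulative regret. For $\kappa=1$, the class of strategies in it is the uniformly good class of Lai and Robbins.

\begin{cor}\label{cor:cum}
Let $\kappa\in[1/2,1]$. Among the strategies with $R_t^\pi(\nu)=O(t^{1-\kappa+\epsilon})$ for every instance $\nu$ and every $\epsilon>0$, the minimum of
\[
\limsup_{t\to\infty}\frac{\sup_\nu R_t^\pi(\nu)}{\sqrt{t\ln t}}
\]
is $\sigma\sqrt{K-2+2\kappa}$, and $\pi_\kappa$ attains it. For $\kappa=1/2$ this is also the minimum over all strategies. Under the further assumptions of Theorem~\ref{thm:main}(iii), $E[T_a^{\pi_\kappa}(t)]\sim(\ln t)/D_a$ for every $a\notin A_f^*$.
\end{cor}
\begin{IEEEproof}
By Theorem~\ref{thm:replay}, $r_t^{\bar\pi}=R_t^\pi/t$, and $\bar\pi\in\Pi_\kappa$ whenever $\pi$ is in the stated class. So the lower bounds follow from Theorem~\ref{thm:main}(i). The strategy $\pi_\kappa$ is in the class by~(\ref{eq:crude}), and it attains the bound by Theorem~\ref{thm:main}(ii). The last claim follows by summing~(\ref{eq:window}) over the windows obtained by repeatedly halving $t$.
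\end{IEEEproof}

\section{Concluding Remark}

The worst-case constant in~(\ref{eq:frontier}) is set entirely by arms near the constraint boundary. Learning the rewards contributes only $O(\sqrt{K/t})$, and the lower bound holds even when the rewards and one strictly feasible arm are known.

The results have some limits. The rate $1/(D_at)$ is asymptotic, and the finite-time bound of Corollary~\ref{cor:pcs} is slower. When $\mu^*=1$, our proof gives only $e_t=O((\ln^2t)/t)$ for $\kappa=1$. The optimality of $1/D_a$ is proved in the model that allows a dependent reward and cost; a smaller constant may be possible if independence is known. The instantaneous guarantees average over the strategy's own randomization. Finally, the instantaneous and the cumulative worst-case constants are attained by two different strategies, $\hat\pi_\kappa$ and $\pi_\kappa$. We leave open whether one strategy can attain both.

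\end{document}
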